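\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uoro}{\textsc{uoro}}

\title{On the Minimizers of a Product of Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance reduction method of \citet{cm} for Unbiased Online Recurrent Optimization (\uoro) rests on one theorem: for positive definite $X$ and $Y$, a positive definite $A$ minimizes $\tr(XA)\tr(YA^{-1})$ exactly when $XA=\gamma A^{-1}Y$ for some $\gamma>0$. We prove both directions of this theorem from a single algebraic identity. The proof takes a few lines. It uses no eigenvalues or matrix square roots, and it does not need to know that a minimizer exists. The same identity gives uniqueness up to scale and extends the theorem to any linear subspace of symmetric matrices.
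\end{abstract}

\noindent\textbf{Keywords:} variance reduction, positive definite matrices, trace inequalities

\section{Introduction}

An unbiased gradient estimate is only as useful as its variance allows. When the estimate is built from random projections, we are free to stretch the noise by a matrix in one factor and undo the stretch in the other. The mean is unaffected, but the variance changes, and we would like to know which matrix makes it smallest.

\citet{cm} study this question for \uoro{} \citep{otc,to}, an online training algorithm for recurrent neural networks. They reduce it to the minimization of $\tr(XA)\tr(YA^{-1})$ over positive definite matrices $A$, and the one theorem proved in their paper (Appendix E) characterizes the minimizers. As the objective is not convex, most of their effort goes into showing that its critical points are globally optimal. The same objective is familiar in quantum information theory \citep{alberti}, where shorter arguments are known.

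In this work we give a proof that needs less than any of the arguments we know. We rescale every competitor to $A$ so that the first trace is unchanged, and then write the change in the second trace exactly, as a linear term plus a nonnegative remainder. Both directions of the theorem can be read off from this expression.

\section{Outline of the Paper}

Section~\ref{sec:uoro} recalls how the problem arises in \uoro, and Section~\ref{sec:related} reviews the existing proofs and the ideas we borrow. Our contribution is the proof in Section~\ref{sec:proof}, which can be read on its own. We compare it with its predecessors in Section~\ref{sec:compare} and draw further consequences in Section~\ref{sec:further}. Section~\ref{sec:reduction} recovers the optimal noise shaping for \uoro.

\section{Noise Shaping in Unbiased Online Recurrent Optimization}\label{sec:uoro}

Consider a recurrent network run for $T$ steps, with preactivations $z_t=Wa_t$ and losses $L_t$. Let $b_r^{(t)}$ be the gradient of $L_t$ with respect to $z_r$, which is zero for $r>t$. Let $J_q=I\otimes a_q^\top$ be the Jacobian of $z_q$ with respect to the weights used at step $q$. Given independent noise vectors $u_t\sim\mathcal N(0,I)$ and fixed invertible matrices $Q_t$, the estimator of \citet{cm} for the gradient of $\sum_t L_t$ is
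\begin{equation}\label{eq:estimate}
\hat g=\sum_{t\leqslant T}\Bigl(\sum_{r\leqslant t}b_r^{(t)\top}Q_ru_r\Bigr)\Bigl(\sum_{q\leqslant t}u_q^\top Q_q^{-1}J_q\Bigr).
\end{equation}
They take $Q_t=\alpha_tQ_0$ with scalars $\alpha_t>0$. Up to a term that does not depend on the $Q_t$, the total variance $\E\|\hat g-\E\hat g\|^2$ is then
\begin{equation}\label{eq:V}
V=\tr(BQ_0Q_0^\top)\,\tr\bigl((Q_0Q_0^\top)^{-1}\bigr),
\end{equation}
where
\[
B=\sum_{q,r\leqslant T}\frac{\alpha_r^2}{\alpha_q^2}\|a_q\|^2\,d_{qr}d_{qr}^\top
\qquad\text{and}\qquad
d_{qr}=\sum_{t=q}^T b_r^{(t)}.
\]
For completeness we derive this in Appendix~\ref{sec:variance}. Choosing $Q_0$ thus amounts to minimizing a product of traces in $A=Q_0Q_0^\top$.

\section{Other Approaches to the Product of Traces}\label{sec:related}

\citet{cm} find the critical points by differentiation, and use the square root of $XY$ to show that they all have the same value. They then show that the minimum is attained, by normalizing the least eigenvalue of $A$ and proving coercivity on the resulting closed set.

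The formula for the minimum value is known as Alberti's theorem \citep{alberti}. We know three short routes to it, each of which also yields the minimizers if one tracks the cases of equality.

The first works with the sum $\tr(XA)+\tr(YA^{-1})$. \citet[Theorem 2]{bjl} invoke its convexity, differentiate it, and solve the resulting equation $AXA=Y$ by the matrix geometric mean of \citet{pw}. One passes from the sum to the product by rescaling and the arithmetic--geometric mean inequality \citep[see][Section 2.1]{watrous}.

The second also works with the sum. \citet[Proposition I.2]{fjr}, who credit the approach to Watrous, reduce to the case $X=Y$ by a congruence built from nested square roots, and then apply $A+A^{-1}\succeq2I$.

The third bounds the product directly. By the polar decomposition and the Cauchy--Schwarz inequality, $\|A^{1/2}X^{1/2}\|_F\|A^{-1/2}Y^{1/2}\|_F$ is at least the trace norm of $X^{1/2}Y^{1/2}$. One then constructs a matrix that attains the bound and analyzes equality. The geometric mean can take the place of the polar decomposition here. Recent proofs that bound the product and then attain the bound include those of \citet[Appendix B.2]{chen} and, for $X=I$, \citet[Lemma 7]{y26}.

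The ingredients of our own argument are classical. Minimizing the second trace with the first held fixed is standard in quantum estimation \citep{gm}. The closest instance we know is \citet[Lemma 13]{y10}, who locates the stationary point for $X=I$ with a Lagrange multiplier. Our expansion of the inverse is the second-order resolvent identity, which is a standard way to prove the convexity that \citet{bjl} invoke. The overall logic is that of the first-order optimality condition under a linear constraint \citep[Section 4.2.3]{bv}. What we add is the observation that the normalization and the identity together already form a complete proof.

\section{Characterizing the Minimizers}

All matrices are real and $n\times n$. Positive definite (PD) and positive semidefinite (PSD) matrices are understood to be symmetric, and orthogonality of symmetric matrices refers to the inner product $\tr(MN)$.

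\subsection{Statement and Proof}\label{sec:proof}

\begin{definition}
Given PD matrices $X$ and $Y$, the cost of a PD matrix $A$ is $c(A)=\tr(XA)\tr(YA^{-1})$.
\end{definition}

\begin{theorem}[\citealp{cm}]\label{thm:main}
A PD matrix $A$ minimizes $c$ over all PD matrices if and only if $XA=\gamma A^{-1}Y$ for some $\gamma>0$.
\end{theorem}

We need only one inequality.

\begin{claim}\label{claim:pos}
If $P$ is PD and $M$ is PSD, then $\tr(PM)\geqslant0$, with equality only for $M=0$.
\end{claim}
\begin{proof}
By completing squares, write $M=\sum_i m_iv_iv_i^\top$ with $m_i>0$ and $v_i\neq0$. Then $\tr(PM)=\sum_i m_i\,v_i^\top Pv_i$, and every term is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Z=A^{-1}YA^{-1}$. This matrix is PD, and the stated condition reads $X=\gamma Z$. Positive scaling does not change $c$, so it suffices to compare $A$ with PD matrices $A+H$ that have the same first trace, that is, $\tr(XH)=0$. Substituting $A=(A+H)-H$ for both outer factors gives
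\[
A(A+H)^{-1}A-A=-H+H(A+H)^{-1}H.
\]
Multiply by $Z$ and take traces. The left side becomes $\tr(Y(A+H)^{-1})-\tr(YA^{-1})$, so
\begin{equation}\label{eq:key}
\frac{c(A+H)-c(A)}{\tr(XA)}=-\tr(ZH)+\tr\bigl(Z\,H(A+H)^{-1}H\bigr).
\end{equation}

If $X=\gamma Z$ for some $\gamma>0$, the first term on the right is zero and the second is nonnegative by Claim~\ref{claim:pos}. Hence $A$ is a global minimizer.

Otherwise $X$ and $Z$, both being PD, are linearly independent. The component $K$ of $Z$ orthogonal to $X$ then satisfies $\tr(XK)=0<\tr(ZK)$. For $H=\varepsilon K$ with $\varepsilon>0$ small, $A+H$ is PD and the right side is $-\varepsilon\tr(ZK)+O(\varepsilon^2)<0$. Hence $A$ is not a minimizer.
\end{proof}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

Each of the four proofs reviewed in Section~\ref{sec:related} produces a minimizer along the way, either by compactness or by a formula involving matrix square roots. The proof above has no such step, because it only tests the matrix $A$ that it is given. It also needs no auxiliary sum, no computation of the minimum value, and no analysis of equality in the Cauchy--Schwarz or arithmetic--geometric mean inequality. The convexity that \citet{bjl} take as known is replaced by a one-line expansion, which also does the work of their derivative.

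One way to make this economy precise is to note that the proof is valid as written for matrices with rational entries. In that setting there need not be a minimizer at all: for $X=I$ and $Y=\diag(1,2)$ the condition forces $A\propto\diag(1,\sqrt2)$. So neither square roots nor the existence of a minimizer can be concealed in any of its steps.

\subsection{Further Consequences of the Identity}\label{sec:further}

The results of this subsection are not needed for Theorem~\ref{thm:main}. The first recovers Alberti's formula, with square roots entering only to write down the answer.

\begin{corollary}\label{cor:value}
Let $R=(X^{1/2}YX^{1/2})^{1/2}$. The minimizers of $c$ are exactly the positive multiples of $G=X^{-1/2}RX^{-1/2}$, and the minimum value is $\tr(R)^2$.
\end{corollary}
\begin{proof}
The matrix $G$ is PD and $GXG=Y$, so $XG=G^{-1}Y$. Thus $G$ is a minimizer and $c(G)=\tr(XG)^2=\tr(R)^2$. In Equation~\ref{eq:key} with $A=G$, the linear term vanishes, and by Claim~\ref{claim:pos} the remainder is positive unless $H=0$. Every minimizer therefore rescales to $G$.
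\end{proof}

Since our proof needs no formula for the minimizer, it also applies when $A$ is required to be, say, diagonal, banded or Toeplitz.

\begin{proposition}\label{prop:subspace}
Let $\mathcal S$ be a linear subspace of the symmetric matrices, with orthogonal projection $\Pi$. A PD matrix $A\in\mathcal S$ minimizes $c$ over the PD matrices in $\mathcal S$ if and only if $\Pi X=\gamma\,\Pi(A^{-1}YA^{-1})$ for some $\gamma>0$.
\end{proposition}
\begin{proof}
Rescaling preserves $\mathcal S$, so we may use Equation~\ref{eq:key} with $H\in\mathcal S$. For such $H$, replacing $X$ and $Z$ by $\Pi X$ and $\Pi Z$ changes neither $\tr(XH)$ nor $\tr(ZH)$. If the condition holds, the linear term therefore vanishes and $A$ is a minimizer. If it fails, then $\Pi X$ and $\Pi Z$ are linearly independent, since both have positive inner product with $A$. A small step along the component of $\Pi Z$ orthogonal to $\Pi X$ then lowers $c$ as before.
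\end{proof}

\section{Variance Reduction}\label{sec:reduction}

We return to Equation~\ref{eq:V} and assume, with \citet{cm}, that the PSD matrix $B$ is invertible. Then $V=c(Q_0Q_0^\top)$ with $X=B$ and $Y=I$. By Corollary~\ref{cor:value}, $Q_0$ is optimal if and only if $Q_0Q_0^\top$ is a positive multiple of $B^{-1/2}$. This recovers their choice
\[
Q_0=B^{-1/4},\qquad V=\tr(B^{1/2})^2.
\]
If $Q_0$ must be diagonal, the condition of Proposition~\ref{prop:subspace} reads $B_{ii}=\gamma A_{ii}^{-2}$. An optimal choice is then $(Q_0)_{ii}=B_{ii}^{-1/4}$, with $V=\bigl(\sum_iB_{ii}^{1/2}\bigr)^2$.

\section{Conclusions}

We have given a short, self-contained proof of the characterization of the minimizers of $\tr(XA)\tr(YA^{-1})$. Once the scale of $A$ is fixed by the first trace, the nonconvexity of the product causes no difficulty, and Equation~\ref{eq:key} either certifies $A$ as optimal or shows how to improve it. The same equation gives uniqueness up to scale and the optimality condition for structured noise shaping.

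\appendix
\section{Computing the Total Variance}\label{sec:variance}

Here we derive Equation~\ref{eq:V}. We use the formula of \citet{isserlis}: centered, jointly Gaussian variables satisfy
\[
\E[x_1x_2x_3x_4]=\E[x_1x_2]\E[x_3x_4]+\E[x_1x_3]\E[x_2x_4]+\E[x_1x_4]\E[x_2x_3].
\]

\begin{proposition}
The estimate in Equation~\ref{eq:estimate} satisfies
\[
\E\|\hat g-\E\hat g\|^2=\sum_{q,r}\|Q_r^\top d_{qr}\|^2\,\|Q_q^{-1}J_q\|_F^2+\sum_{q,r}d_{qr}^\top J_rJ_q^\top d_{rq}.
\]
\end{proposition}
\begin{proof}
Summing over $t$ first gives $\hat g=\sum_{q,r}\xi_{qr}w_q$, with scalars $\xi_{qr}=d_{qr}^\top Q_ru_r$ and row vectors $w_q=u_q^\top Q_q^{-1}J_q$. These are centered and jointly Gaussian, with
\begin{gather*}
\E[\xi_{qr}\xi_{q'r'}]=\delta_{rr'}\,d_{qr}^\top Q_rQ_r^\top d_{q'r},\qquad
\E[w_qw_{q'}^\top]=\delta_{qq'}\|Q_q^{-1}J_q\|_F^2,\\
\E[\xi_{qr}w_{q'}]=\delta_{rq'}\,d_{qr}^\top J_r.
\end{gather*}
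Apply Isserlis' formula coordinatewise to $\E\|\hat g\|^2=\sum\E[\xi_{qr}\xi_{q'r'}w_qw_{q'}^\top]$. Pairing $\xi_{qr}$ with $w_q$ gives $\|\E\hat g\|^2$. Pairing it with $\xi_{q'r'}$ gives the first sum in the statement, and pairing it with $w_{q'}$ gives the second.
\end{proof}

With $Q_t=\alpha_tQ_0$ and $J_qJ_q^\top=\|a_q\|^2I$, the first sum is the quantity $V$ of Equation~\ref{eq:V}. The second sum does not involve the $Q_t$.\footnote{\citet{cm} give this term as $\|\E\hat g\|^2$, which differs from it in general. Take $T=2$ and scalars $J_t=Q_t=b_t^{(t)}=1$, $b_1^{(2)}=0$. Then $\hat g=u_1^2+u_1u_2+u_2^2$ has variance $5$, while $V=3$ and $\|\E\hat g\|^2=4$. The optimal $Q_t$ are unaffected.}

\end{document}
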